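\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\pin}{p_{\rm in}}
\newcommand{\pout}{p_{\rm out}}
\newcommand{\bd}{\bar d}
\newcommand{\ba}{\bar\alpha}
\newcommand{\hZ}{\widehat Z}
\newcommand{\Loss}{L(\widehat Z_u,Z_u)}

\title{A short proof of almost exact recovery\\ in noisy semi-supervised learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Avrachenkov and Dreveton bounded the error of a continuous relaxation of the Maximum A Posteriori (MAP) estimator in a block model where a noisy oracle reveals some labels. We give a short proof of their bound, by summing the optimality equation over each community and reading off signs in a $2\times2$ system. It needs no mean-field solution, secular equation or eigenvector perturbation. It also gains a factor equal to the fraction of labeled nodes, and drops the lower bound on the weight given to the oracle. The original statement turns out to be false for heterogeneous degrees and for two extreme kinds of oracle. We give counterexamples and prove the corrected statements.
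\end{abstract}

\section{Introduction}

A graph-based semi-supervised method receives a graph with the labels of some nodes, and must label the others. When some of the given labels are wrong, the method has to weigh them against the graph. One then wants to know how its error depends on the noise and on the chosen weight.

Avrachenkov and Dreveton~\cite{AD} studied this question in the two-class Degree Corrected Stochastic Block Model (DC-SBM)~\cite{KN} with $n$ nodes and affinities $\pin>\pout$. Each label is revealed correctly with probability $\eta_1$ and wrongly with probability $\eta_0<\eta_1$. Write
\[
\bd=\tfrac n2(\pin+\pout),\qquad \ba=\tfrac n2(\pin-\pout),\qquad \eta=\eta_1+\eta_0,\qquad \delta=\eta_1-\eta_0 .
\]
Their estimator minimizes a quadratic cost on a sphere. It has a centering parameter $\tau$ and gives weight $\lambda$ to the oracle. Their main result \cite[Theorem~3.1]{AD} states that if $\tau>\pout$ and $\eta_0n\sqrt\eta\ll\lambda$, then with probability at least $1-n^{-r}$ the error on the unlabeled nodes satisfies
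\begin{equation}\label{eq:AD}
\Loss\ \le\ C\left(\frac{\bd}{\ba}\right)^2\left(\frac{\ba+\lambda}{\lambda}\right)^2\frac{1}{\eta\,\delta^2\,\bd}.
\end{equation}
Their proof, the only one we know, compares the minimizer with that of a mean-field model. It computes the mean-field spectrum and solution, and compares the two Lagrange multipliers through a secular equation and the Davis--Kahan theorem. This takes nine auxiliary results.

We work with the actual minimizer only. After its multiplier is shifted by the norm of the noise, it satisfies the optimality conditions for the noiseless matrix, up to a small residual. Summing over each community gives a $2\times2$ positive semidefinite system. The hypothesis $\tau>\pout$ says precisely that the off-diagonal entry is negative, so the solution has the right signs. This argument is deterministic (Proposition~\ref{prop:main}). The probabilistic inputs are Hoeffding's inequality and the concentration of the adjacency matrix, which \cite{AD} also quotes.

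The statement itself needs a correction. The proof in~\cite{AD} replaces community sizes and label counts by their expectations. It also takes the adjacency matrix to be within $O(\sqrt{\bd})$ of the mean matrix of the model \emph{without} degree correction. Under these simplifications, Proposition~\ref{prop:main} gives~\eqref{eq:AD} for all parameter values, without the factor $1/\eta$ and without the condition on $\lambda$. In the actual random model, Theorem~\ref{thm:main} gives this stronger bound with two changes: an added term for degree heterogeneity, and a failure probability that matters only if $\delta$ or $1-\eta$ is $O(\sqrt{\log n/n})$. We do not prove~\eqref{eq:AD} without qualification, because it can fail in each of these three cases (Proposition~\ref{prop:false}). For substantially heterogeneous degrees, we find the threshold on $\tau$ that must replace $\pout$ (Theorem~\ref{thm:dc}).

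Our tools are classical. The optimality conditions on a sphere come from the trust-region literature \cite{Sor,GGM,Hag}. They were used for a denoising problem in~\cite{CT}, and appear in~\cite{MC} for a closely related semi-supervised method. The sign argument is the $2\times2$ case of the inverse positivity of Stieltjes matrices~\cite{BP}. Counting errors through a Euclidean norm is standard in spectral clustering~\cite{LR}, and is also the last step in~\cite{AD}. Other estimators that use side information are analyzed in \cite{AD19,MX,SN}.

Section~\ref{sec:model} defines the model and the estimator. Section~\ref{sec:main} states and proves the bound. Section~\ref{sec:limits} concerns the cases where~\eqref{eq:AD} fails. Its proofs are in the Appendix, and the main proof does not use them.

\section{The relaxed MAP estimator with a noisy oracle}\label{sec:model}

\subsection{Model and notations}

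The labels $Z_i$ are uniform in $\{-1,1\}$. The degree parameters $\theta_i\in[\theta_{\min},\theta_{\max}]$ have mean $1$, with $\theta_{\min}>0$ and $\theta_{\max}^2\pin\le1$. All these variables are independent. Given them, distinct nodes $i,j$ are joined independently, with probability $\theta_i\theta_j\bar A_{ij}$, where
\[
\bar A_{ij}=\pin\ \text{ if } Z_i=Z_j,\qquad \bar A_{ij}=\pout\ \text{ otherwise}\qquad(1\le i,j\le n).
\]
The adjacency matrix is $A$. The case $\theta\equiv1$ is the Stochastic Block Model (SBM).

Independently for each node, the oracle returns $s_i=Z_i$ with probability $\eta_1$, $s_i=-Z_i$ with probability $\eta_0$, and $s_i=0$ otherwise. Let $u=\{i:s_i=0\}$, and let $\cP$ be the diagonal matrix with entries $|s_i|$. As in~\cite{AD}, we assume $\pin>\pout$ and $\eta_1>\eta_0$, and we bound
\[
\Loss=\frac1n\,\big|\{i\in u:\hZ_i\ne Z_i\}\big| .
\]
We write $\|\cdot\|$ for the Euclidean and spectral norms, $1_S$ for the indicator vector of a set $S$, $1_n$ for the all-ones vector, and $e_i$ for the standard basis vectors.

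\subsection{Optimality conditions for the relaxation}

Let $A_\tau=A-\tau1_n1_n^T$ and $\lambda>0$. The estimator of~\cite{AD} takes a minimizer $x$ of
\[
\cC(x)=-x^TA_\tau x+\lambda\|\cP x-s\|^2\qquad\text{subject to }\|x\|^2=n,
\]
and sets $\hZ_i=1$ if $x_i>0$ and $\hZ_i=-1$ otherwise. There, $x$ is computed from a secular equation (see~\cite{GGM}, which also treats the degenerate case). We use only that $x$ is a global minimizer.

\begin{lemma}\label{lem:opt}
Let $M$ be a symmetric matrix and $\omega\ge\|A_\tau-M\|$. There are $g\in\R$ and $w\in\R^n$ with $\|w\|\le2\omega\sqrt n$ such that
\begin{align}
(gI+\lambda\cP)x&=Mx+w+\lambda s,\label{eq:first}\\
gI+\lambda\cP-M&\succeq(\omega-\|A_\tau-M\|)I\succeq0,\label{eq:second}\\
g&\le\lambda_{\max}(M)+2\omega+\lambda/4.\label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}
There is a Lagrange multiplier $\gamma$ such that $Hx=\lambda s$, where $H=-A_\tau+\lambda\cP-\gamma I$. For $x'$ on the sphere, $0\le\cC(x')-\cC(x)=(x'-x)^TH(x'-x)$. Every vector not orthogonal to $x$ is a multiple of some $x'-x$, so $H\succeq0$ by continuity. Put $W=\omega I+A_\tau-M$, $g=\omega-\gamma$ and $w=Wx$. Then $gI+\lambda\cP-M=H+W$, which gives \eqref{eq:first} and~\eqref{eq:second}. For~\eqref{eq:upper}, multiply~\eqref{eq:first} by $x^T/n$ and use $s_ix_i-x_i^2\le1/4$.
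\end{proof}

When $g>0$, put $t=\lambda/(g+\lambda)$, and let $\rho_i=1$ for $i\in u$ and $\rho_i=1-t$ otherwise. Then $g+\lambda\cP_{ii}=g/\rho_i$, and~\eqref{eq:first} writes each $gx_i$ as a convex combination:
\begin{equation}\label{eq:convex}
gx_i=\rho_i\,(Mx+w)_i+(1-\rho_i)\,gs_i .
\end{equation}
Hence $g^2x_i^2\le\rho_i(Mx+w)_i^2+(1-\rho_i)g^2$. Summing over $i$ and using $\|x\|^2=n$, we get
\begin{equation}\label{eq:norm}
g^2\sum_i\rho_i\ \le\ \sum_i\rho_i\,(Mx+w)_i^2 .
\end{equation}

\section{Almost exact recovery from a two-dimensional system}\label{sec:main}

\subsection{Ratio of misclassified nodes}

We quote one result on random graphs: \cite[Theorem~5.2]{LR} in the dense case, and \cite[Theorem~2.1 and Remark~2.2]{LLV} in the sparse case. Fix $r,c_0>0$, and let a graph have independent edges with probabilities at most $d/n$, where $d\ge1$. If $d\ge c_0\log n$, let $A'=A$. Otherwise, obtain $A'$ by reducing the weights of the edges at nodes of degree above $2d$, until all degrees are at most $2d$.\footnote{The theorem of~\cite{LLV} allows reweighting at $10n/d$ nodes. By the Chernoff and union bounds, the probability that more nodes than this have degree above $2d$ is at most $2^ne^{-5n/3}$.} Then
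\begin{equation}\label{eq:conc}
\|A'-\E A\|\le C(r,c_0)\sqrt d\qquad\text{with probability at least }1-n^{-r}.
\end{equation}
We apply this given $(Z,\theta)$, with $d=n\theta_{\max}^2\pin$ and $c_0$ fixed throughout. As prescribed in \cite[Section~3.2]{AD}, the estimator is run on $A'$, which we keep calling $A$.

\begin{theorem}\label{thm:main}
Consider a DC-SBM with a noisy oracle, and let $\tau\ge\pout$ and $\lambda>0$. Put $v_\theta=\frac1n\sum_i(\theta_i-1)^2$ and $\mu=\min(\delta,1-\eta)$. For every $r>0$ there is $C=C(r,\theta_{\max})$ such that
\[
\Loss\ \le\ C\left(\frac{\bd}{\ba}\right)^2\left(\frac{\ba+\lambda}{\lambda}\right)^2\frac1{\delta^2}\left(\frac1{\bd}+v_\theta\right)
\]
with probability at least $1-n^{-r}-12e^{-n\mu^2/200}$.
\end{theorem}

Applied with $r+1$, the theorem gives~\eqref{eq:AD} as soon as $v_\theta=O(1/(\eta\bd))$ and $\mu\ge C_r\sqrt{\log n/n}$, for a suitable constant $C_r$. The first condition always holds in the SBM. The second can be dropped when $\bd\le\sqrt{n/\log n}$. Indeed, if it fails in that range, then either $\delta^2\bd=O(1)$, or $|u|/n=O(1/\bd)$ with probability $1-n^{-r}$ by Hoeffding's inequality. In both cases \eqref{eq:AD} is trivial.

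The theorem follows from a deterministic statement. Let $V_1,V_2$ be the two communities, and put $n_k=|V_k|$, $u_k=|u\cap V_k|$ and $D_k=\sum_{i\in V_k}Z_is_i$. We need only the following rough balance, for both orderings $(k,k')$ of $\{1,2\}$:
\begin{equation}\label{eq:balance}
n_k\le2n_{k'},\qquad u_k\le2u_{k'},\qquad D_k\ge\delta n/4,\qquad |D_1-D_2|\le u_k/2 .
\end{equation}
It always holds when the counts equal their expectations $n/2$, $(1-\eta)n/2$ and $\delta n/2$.

\begin{proposition}\label{prop:main}
Assume~\eqref{eq:balance}, $\tau\ge\pout$ and $\lambda>0$. For every symmetric matrix $A$,
\[
\Loss\ \le\ \left(200\cdot\frac{\ba+\lambda}{\lambda}\cdot\frac{\|A-\bar A\|}{\ba\,\delta}\right)^2 .
\]
\end{proposition}

\begin{proof}
Let $N$ be the number of misclassified unlabeled nodes, and let $\omega=\|A-\bar A\|$. We may assume $N\ge1$ and $\omega\le\ba/3$, as the bound is otherwise trivial. With $\Delta=\pin-\pout>0$ and $\sigma=\tau-\pout\ge0$, apply Lemma~\ref{lem:opt} to
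\[
M=\bar A-\tau1_n1_n^T=\Delta\big(1_{V_1}1_{V_1}^T+1_{V_2}1_{V_2}^T\big)-\sigma1_n1_n^T .
\]
By~\eqref{eq:balance}, there are unlabeled nodes $i\in V_1$ and $j\in V_2$. Testing~\eqref{eq:second} on $e_i-e_j$ gives $g\ge\Delta>0$. Also $\lambda_{\max}(M)\le\Delta\max_kn_k\le4\ba/3$, so~\eqref{eq:upper} gives $t\ge\lambda/(2\ba+2\lambda)$. Put
\[
a=\frac{\Delta t\delta n}{4}\ \ge\ \frac{\ba\delta\lambda}{4(\ba+\lambda)},
\qquad
\xi=\|w\|\sqrt{3/N}\ \le\ 2\omega\sqrt{3n/N}.
\]
Since $104\sqrt3<200$, it suffices to prove that $a\le13\xi$. We may assume $a>2\xi$.

\medskip
(i) \emph{Summing over each community.} Let
\[
m_k=\sum_{i\in V_k}Z_ix_i,\qquad Q_k=\sum_{i\in V_k}\rho_i=tu_k+(1-t)n_k ,
\]
and number the communities so that $m_1\le m_2$. By~\eqref{eq:balance}, $u_k\le Q_k\le2Q_{k'}$ and $N\le3Q_k$. On $V_k$, the quantity $Z_i(Mx)_i$ takes a constant value $h_k$, namely
\[
h_1=\Delta m_1+\sigma(m_2-m_1),\qquad h_2=\Delta m_2-\sigma(m_2-m_1).
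\]
Multiply~\eqref{eq:convex} by $Z_i$ and sum over $V_k$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sum}
gm_k=Q_k(h_k+\varepsilon_k)+gtD_k,\qquad\text{where }|\varepsilon_k|\le\|w\|/\sqrt{Q_k}\le\xi .
\end{equation}

\medskip
(ii) \emph{We have $h_1\ge a-2\xi$.} For $b\in\R^2$, test~\eqref{eq:second} on the vector with entries $Z_i\rho_ib_k/Q_k$ for $i\in V_k$. This gives
\[
0\ \le\ \sum_{k}\Big(\frac g{Q_k}-\Delta\Big)b_k^2+\sigma(b_1-b_2)^2\ =:\ b^TKb ,
\]
so the symmetric $2\times2$ matrix $K$ is positive semidefinite. The choice $b=(1,1)$ shows that $g/Q_k\ge\Delta$ for one $k$, hence $g/Q_k\ge\Delta/2$ for both. Then by~\eqref{eq:sum},
\[
(Km)_k=\frac{gm_k}{Q_k}-h_k=\frac{gtD_k}{Q_k}+\varepsilon_k\ \ge\ \frac a2-\xi\ >\ 0 .
\]
Suppose that $m_1<0$. If $m_2\le0$, then $m^TKm<0$. If $m_2>0$, then $(Km)_1=K_{11}m_1-\sigma m_2\le0$. Both are impossible. So $h_1\ge\Delta m_1\ge0$, and~\eqref{eq:sum} now yields
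\[
h_1\ \ge\ \Delta m_1\ \ge\ \Delta tD_1-\frac{\Delta Q_1}{g}\,\xi\ \ge\ a-2\xi .
\]

\medskip
(iii) \emph{We have $h_1\le11\xi$.} One of the $N$ misclassified unlabeled nodes, say $i\in V_k$, has $|w_i|\le\xi$. For this node, \eqref{eq:convex} gives $0\ge gZ_ix_i=h_k+Z_iw_i$, so $h_k\le\xi$. We may therefore assume $h_2\le\xi<h_1$. As $h_1+h_2=\Delta(m_1+m_2)\ge0$, we have $|h_2|\le h_1$. Thus all entries of $Mx$ are at most $h_1$ in absolute value, and~\eqref{eq:norm} with the triangle inequality gives $g\le h_1+\xi$. Inserting~\eqref{eq:sum} into $gm_1\le gm_2$, we find
\[
Q_1(h_1-\xi)\ \le\ 2Q_2\xi+g\,|D_1-D_2|\ \le\ 4Q_1\xi+\tfrac12Q_1(h_1+\xi),
\]
that is, $h_1\le11\xi$. Together with (ii), this gives $a\le13\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\bd\ge1$. Each of the six counts $n_k,u_k,D_k$ is a sum of $n$ independent variables in $[-1,1]$. By Hoeffding's inequality, with probability at least $1-12e^{-n\mu^2/200}$ they are all within $\mu n/10$ of their means $n/2$, $(1-\eta)n/2$ and $\delta n/2$. This implies~\eqref{eq:balance}.

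Next, $\E[A\mid Z,\theta]$ differs from the matrix $(\theta_i\theta_j\bar A_{ij})$ only on the diagonal, and by at most $1$ there. The latter matrix is at Frobenius distance at most $\pin\|\theta\theta^T-1_n1_n^T\|_F\le2\bd(\theta_{\max}+1)\sqrt{v_\theta}$ from $\bar A$. So~\eqref{eq:conc} gives $\|A-\bar A\|^2\le C(\bd+\bd^2v_\theta)$ with probability at least $1-n^{-r}$. Now apply Proposition~\ref{prop:main}.
\end{proof}

\subsection{Consequences for recovery and detection}

\begin{corollary}[Diverging degrees]
Consider an SBM with $\bd/\ba=O(1)$ and $\delta^2\bd\to\infty$. If $\tau\ge\pout$ and $\lambda\gtrsim\ba$, then $\Loss\to0$ in probability.
\end{corollary}

\begin{proof}
For those $n$ with $1-\eta\le n^{-1/4}$, we have $\E\Loss\le n^{-1/4}$. For the others, $n\mu^2\ge\min(\delta^2\bd,\sqrt n)\to\infty$, and Theorem~\ref{thm:main} applies.
\end{proof}

If the oracle has a fixed error rate $\eta_0/\eta<1/2$, a labeled fraction $\eta\gg\bd^{-1/2}$ is therefore enough. The bound~\eqref{eq:AD} requires $\eta\gg\bd^{-1/3}$.

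\begin{corollary}[Constant degrees]
Consider an SBM with fixed $\bd$, $\ba$, $\delta$ and $\eta<1$, and let $\tau\ge\pout$ and $\lambda\ge\ba$. If $\ba^2/\bd$ exceeds a constant depending on $\delta$ and $\eta$, then with high probability fewer than a third of the unlabeled nodes are misclassified.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives $\Loss\le4C\bd/(\ba\delta)^2$, while $|u|/n\to1-\eta$.
\end{proof}

\section{Heterogeneous degrees and extreme oracles}\label{sec:limits}

Methods designed for the SBM may split a heterogeneous graph by degree instead of by community~\cite{KN}. This happens to the present estimator unless $\tau$ is large enough. The argument of~\cite{AD} does not see it because it applies concentration after averaging over $\theta$, whereas the edges are independent only given $\theta$. Let $\nu=\frac1n\sum_i\E\theta_i^2$ and
\[
\tau_c=\frac{\nu^2\,\pout\,(\pin-\pout)}{\pin-(2\nu-1)\pout},
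\]
with $\tau_c=\infty$ if the denominator is not positive. We have $\tau_c=\pout$ if $\nu=1$, and $\tau_c>\pout$ if $\nu>1$ and $\pout>0$.

\begin{theorem}\label{thm:dc}
Fix $c,r>0$. Consider a DC-SBM with $\nu\ge1+c$ and $\eta\le1-c$, and let $\tau\ge\tau_c$ and $\lambda>0$. There is $C=C(r,c,\theta_{\min},\theta_{\max})$ such that, with probability at least $1-n^{-r}$,
\[
\Loss\ \le\ C\left(\frac{\ba+\lambda}{\lambda}\right)^2\frac1{\delta^2}\left(\frac1{\bd}+\frac{\log n}{n}\right).
\]
In particular, \eqref{eq:AD} holds if $\eta\bd\le n/\log n$.
\end{theorem}

The next result shows that the threshold $\tau_c$ is exact, and that none of the three restrictions (on $v_\theta$, $\delta$ and $1-\eta$) stated after Theorem~\ref{thm:main} can simply be removed.

\begin{proposition}\label{prop:false}
In each of the following cases, $\tau>\pout$ and $\eta_0n\sqrt\eta\ll\lambda$. Yet for every $C,r>0$ and all large $n$, the bound~\eqref{eq:AD} fails with probability greater than $n^{-r}$.
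\begin{enumerate}
\item[(a)] The $\theta_i$ have a fixed, common, non-degenerate law. The numbers $\pin>\pout>0$ and $\tau\in(\pout,\tau_c)$ are fixed, $\eta_1=1/2$, $\eta_0=0$, and $\lambda=cn$ for a small enough constant $c>0$.
\item[(b)] The graph is an SBM with $\pin=3/4$ and $\pout=1/4$. The other parameters are $\eta=1/2$, $n^{-1/2}\ll\delta\ll\sqrt{\log n/n}$, $\tau=1/2$ and $\lambda=n^2$.
\item[(c)] The graph is the same SBM, and $\eta_1=1-n^{-2/3}$, $\eta_0=0$, $\tau=n$, $\lambda=n^5$.
\end{enumerate}
\end{proposition}

\appendix

\section{Recovery with heterogeneous degrees}\label{app:dc}

For $\nu>1$, let $U$ be the $n\times3$ matrix with rows $\big(\theta_iZ_i/\sqrt\nu,\ 1,\ (\theta_i-1)/\sqrt{\nu-1}\big)$. Put
\[
B=\begin{pmatrix}\ba\nu&0&0\\0&\bd-n\tau&\bd\sqrt{\nu-1}\\0&\bd\sqrt{\nu-1}&\bd(\nu-1)\end{pmatrix},
\qquad M=\frac1nUBU^T .
\]
Then $M_{ij}=\theta_i\theta_j\bar A_{ij}-\tau$. The inequality $B\preceq\ba\nu I$ holds if and only if
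\[
\ba\nu>\bd(\nu-1)\qquad\text{and}\qquad(\ba\nu-\bd+n\tau)\big(\ba\nu-\bd(\nu-1)\big)\ge\bd^2(\nu-1),
\]
which rearranges to $\tau\ge\tau_c$.

\begin{proof}[Proof of Theorem~\ref{thm:dc}]
Implicit constants depend only on $r,c,\theta_{\min},\theta_{\max}$. Since $\tau_c<\infty$, we have $\ba\le\bd=O(\ba)$. Let
\[
\zeta=\bd^{-1/2}+\sqrt{\log n/n},\qquad \beta=\frac{\ba+\lambda}{\lambda\delta}\,\zeta\ \ge\ \zeta .
\]
We must show that $\Loss=O(\beta^2)$, so we may assume that $\beta$ is below a small constant. The rows of $U$ are independent and bounded. By Hoeffding's inequality and~\eqref{eq:conc}, with probability at least $1-n^{-r}$ we have $|u|\ge cn/2\ge4$, $\|A_\tau-M\|=O(\bd\zeta)$, and
\[
\frac{U^TU}n=I+O(\zeta),\qquad\frac{U^T\cP U}n=\eta I+O(\zeta),\qquad\frac{U^Ts}n=\frac\delta{\sqrt\nu}e_1+O(\zeta).
\]

(i) \emph{The multiplier.} Apply Lemma~\ref{lem:opt} with $\omega=\|A_\tau-M\|+C_1\bd\zeta$, where $C_1>0$ is chosen below. Testing~\eqref{eq:second} on a nonzero vector supported on $u$ and orthogonal to the columns of $U$ gives $g>0$. Let $R=I-t\cP$, $q=1-t\eta\ge c$, and $G=U^TRU/n=qI+O(\zeta)$. The vector $z=RUG^{-1}e_1$ satisfies $U^Tz=ne_1$, and hence $\|z\|^2\ge n/2$. As $gI+\lambda\cP=gR^{-1}$, testing~\eqref{eq:second} on $z$ gives
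\[
g\,(G^{-1})_{11}\ \ge\ \ba\nu+C_1\bd\zeta/2 .
\]
Here $(G^{-1})_{11}=(1+O(\zeta))/q$, with a constant independent of $C_1$. So a large enough constant $C_1$ ensures $g>q\ba\nu$. In particular, $\|w\|/g=O(\zeta\sqrt n)$. Also $g=O(\ba+\lambda)$ by~\eqref{eq:upper}, so $\zeta=O(\beta t\delta)$.

\medskip
(ii) \emph{The three-dimensional system.} Let $m=U^Tx/n$ and $y=Bm/g$. Equation~\eqref{eq:convex} reads $x=R(Uy+w/g)+ts$. Multiplying by $U^T/n$ gives $m=Gy+t\delta\nu^{-1/2}e_1+O(\zeta)$. Since $\|m\|=O(1)$, it follows that $\|y\|=O(1)$, so we may replace $G$ by $qI$. Solving for $y$, we get
\[
y=T\big(t\delta\nu^{-1/2}e_1+O(\zeta)\big),\qquad\text{where }T=B(gI-qB)^{-1}.
\]
We have $Te_1=\kappa e_1$ with $\kappa=\ba\nu/(g-q\ba\nu)>0$. Because $B\preceq\ba\nu I$, all eigenvalues of the symmetric matrix $T$ lie in $[-1/q,\kappa]$. Therefore $y=y_0e_1+O(\beta y_0+\beta)$, where $y_0=\kappa t\delta\nu^{-1/2}>0$.

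\medskip
(iii) \emph{Counting errors.} By~\eqref{eq:norm}, $\sqrt{cn/2}\le\|Uy\|+\|w\|/g$. So $\|y\|$, and hence $y_0$, is bounded below by a positive constant. On $u$, the vector $x$ equals $Uy+w/g$. It thus differs there from $(y_0\theta_iZ_i/\sqrt\nu)_i$ by a vector of squared norm $O(\beta^2y_0^2n)$. Each misclassified unlabeled node contributes at least $y_0^2\theta_{\min}^2/\nu$ to this squared norm, so $\Loss=O(\beta^2)$.
\end{proof}

\section{Counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
In (a) and (c), all estimates hold with probability tending to one.

\medskip
(a) The right side of~\eqref{eq:AD} is $O(1/n)$. We show that the error stays bounded away from zero. The matrix $B/n$ of Appendix~\ref{app:dc} does not depend on $n$. Its lower $2\times2$ block has negative determinant, and $\tau<\tau_c$. So its largest eigenvalue is positive and simple, with a unit eigenvector $f=(0,f_2,f_3)^T$. The vector $\phi=Uf$ has bounded entries, depends only on $\theta$, and satisfies $\E\phi_i^2=1$.

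We have $U^TU/n\to I$ and $\|A_\tau-M\|=o(n)$. Hence the largest eigenvalue of $A_\tau/n$ exceeds the others by at least a constant $\Gamma>0$, and has a unit eigenvector $\phi/\sqrt n+o(1)$. On the sphere, the penalty $\lambda\|\cP x-s\|^2$ lies in $[0,4cn^2]$. By minimality, the angle between $x$ and this eigenvector therefore has squared sine at most $4c/\Gamma$. For small $c$, we get $\|x-\psi\|^2\le n/8$ for some $\psi\in\{\phi,-\phi\}$.

For both choices of $\psi$, the set $S=\{i\in u:Z_i\psi_i<0\}$ satisfies $\sum_{i\in S}\psi_i^2=(1/4+o(1))n$, by the law of large numbers. A correctly classified $i\in S$ has $(x_i-\psi_i)^2\ge\psi_i^2$. It follows that $\Loss\cdot\max_i\phi_i^2\ge1/8-o(1)$.

\medskip
(b) The right side of~\eqref{eq:AD} is $O(1/(n\delta^2))=o(1)$. Let $\pr$ be the law of $(A,s,Z)$ and $\pr'$ the law of $(A,s,-Z)$. Then $\pr'$ is the same model with $\eta_0$ and $\eta_1$ exchanged, so
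\[
\E\left(\frac{d\pr'}{d\pr}\right)^2=\left(1-\eta+\frac{\eta_0^2}{\eta_1}+\frac{\eta_1^2}{\eta_0}\right)^n=\left(1+\frac{\eta\delta^2}{\eta_0\eta_1}\right)^n=n^{o(1)} .
\]
Suppose that the event $\{\Loss>1/10\}$ has $\pr$-probability at most $n^{-r}$. By the Cauchy--Schwarz inequality, its $\pr'$-probability is at most $n^{-r/2+o(1)}$. So with high probability both $L(\hZ_u,Z_u)$ and $L(\hZ_u,-Z_u)$ are at most $1/10$. But their sum is $|u|/n$, which tends to $1/2$. This argument applies to every estimator.

\medskip
(c) The right side of~\eqref{eq:AD} is $O(1/n)$. We have $u_1\sim u_2\sim n^{1/3}/2$, and $|1_n^Ts|\ge n^{2/5}$ by the central limit theorem. From
\[
-n^2+\lambda\|\cP x-s\|^2\ \le\ \cC(x)\ \le\ \cC(Z)\ \le\ n^2+n^3
\]
we get $\|\cP x-s\|=O(1/n)$. Hence $\|x_u\|^2=|u|+o(1)$, and $1_n^Tx=1_n^Ts+O(n^{1/3})$. Thus $\tau|1_n^Tx|>n\ge|(Ax)_i|$ for all $i$, so the entries of $A_\tau x$ are nonzero and have the same sign. On $u$, the Lagrange equation reads $-\gamma x_i=(A_\tau x)_i$. All unlabeled nodes therefore receive the same label, and $\Loss\sim n^{-2/3}/2\gg1/n$.
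\end{proof}

\end{document}
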